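\documentclass[11pt]{report}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Wd}{\mathfrak{W}_d}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\|#1\|_1}
\newcommand{\eqdis}{\stackrel{\mathrm{d}}{=}}

\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{\textsc{A Counting Proof of the Characterization of\\ Multivariate Archimedean Copulas}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $d\geq2$, an Archimedean generator defines a $d$-dimensional copula if and only if it is $d$-monotone. The copulas so obtained are the survival copulas of the $\ell_1$-norm symmetric distributions without an atom at the origin. We give a short and elementary proof of this theorem of McNeil and Ne\v{s}lehov\'a. Its main step is to round a random vector to a lattice and count the lattice points with a given sum. This step replaces both Williamson's representation theorem and the differentiability theory of functions with non-negative differences.
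\end{abstract}

\tableofcontents

\chapter{Introduction and preliminaries}

A model for several random quantities has to say how each of them behaves and how they depend on one another. Copulas allow the second question to be treated separately from the first.

\begin{definition}
A \emph{$d$-dimensional copula} is the distribution function, restricted to $[0,1]^d$, of a random vector whose $d$ components are each uniform on $[0,1]$.
\end{definition}

The \emph{Archimedean} copulas are built from a single function $\psi$ of one variable, called the generator. Two questions arise at once. Which generators work in a given dimension $d$, and which random vectors do the resulting copulas describe? McNeil and Ne\v{s}lehov\'a \cite{MN} answered both (for the first, see also Malov \cite{Malov}). The generator has to be \emph{$d$-monotone}. The vectors are those of the form $R\bs S$, where $\bs S$ is uniform on the unit simplex and $R>0$ is independent of $\bs S$. Larsson \cite{Larsson} states this as an equivalence of four conditions (Theorem 2.12 there, entitled ``Main result'') and bases his analysis of tails on it. That equivalence is the subject of this paper.

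The proof in \cite{MN} rests on two analytic results, both of which are quoted in \cite{Larsson}. The first is a regularity theorem: if $\psi(x_1+\dots+x_d)$ is a survival function, then $\psi$ has $d-2$ derivatives and is $d$-monotone (\cite{MN}, Proposition 2.2 and Appendix A). Results of this kind belong to the theory of functions with non-negative differences, see Boas and Widder \cite{BW}. The second is the integral representation of $d$-monotone functions due to Williamson \cite{Williamson}, which constructs the distribution of $R$ from the derivatives of $\psi$ (\cite{MN}, Proposition 3.1 and Appendix B). Such representations can also be reached through extreme points and the Krein--Milman theorem, as in Rakestraw \cite{Rakestraw}. Ressel \cite{Ressel} extends Williamson's theorem and the characterization to several variables.

We use neither result. If $\bs X$ has survival function $\psi(x_1+\dots+x_d)$, the variable $R$ does not have to be constructed, since it can only be $X_1+\dots+X_d$. We verify directly that this choice works, by a count of lattice points followed by bounded convergence. The four conditions can then be arranged in a single cycle, and the other three implications in the cycle are routine.

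The count itself is known. Distributions whose survival function depends only on the sum of its arguments are also called \emph{Schur-constant}, see Caramellino and Spizzichino \cite{CS} and Chi et al.~\cite{CYQ}. Casta\~ner et al.~\cite{CCLL} represent the integer-valued ones by conditioning on the sum, and theirs is the earlier work closest to our argument. Conditioning on a sum and passing to a limit is also a standard way of proving theorems of de Finetti type, see Diaconis and Freedman \cite{DF}. Our contribution is the observation that rounding reduces the general case to the integer-valued one, and that this is enough to prove the whole characterization.

The proof occupies Chapter \ref{ch:arch}. Sections \ref{sec:def} and \ref{sec:dmon} give the definitions and two calculus lemmas, and Section \ref{sec:l1} contains the counting argument. The main result, Theorem \ref{thm:main}, follows in Section \ref{sec:main}. In Section \ref{sec:supp} we recover Williamson's theorem for generators as a consequence.

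We end with some conventions. Throughout, $d\geq2$ is an integer, $\N=\{1,2,\dots\}$, $\R_+=[0,\infty)$ and $x_+=\max(x,0)$. Bold letters are vectors, inequalities between vectors hold in every component, and $\norm{\bs x}=|x_1|+\dots+|x_d|$. We call $\bar H$ a \emph{survival function on the interior of $\R^d_+$} if there is a random vector $\bs X$ with values in $(0,\infty)^d$ such that $\bar H(\bs x)=\P[\bs X>\bs x]$ for $\bs x\in\R^d_+$. These values determine the distribution of $\bs X$. A copula $C$ is a \emph{survival copula} of $\bar H$ if
$$
\bar H(\bs x)=C(\P[X_1>x_1],\dots,\P[X_d>x_d]),\qquad \bs x\in\R^d_+ .
$$
When the marginals are continuous, this relation determines $C$.

To recognize copulas we use the textbook existence theorem for distribution functions (Billingsley \cite{Billingsley}, Theorem 12.5), in the following special case.

\begin{lemma}\label{lem:rect}
Let $C:[0,1]^d\to[0,1]$ be continuous. Suppose that $C(\bs u)=0$ if some $u_i=0$, and that $C(\bs u)=u_i$ if $u_j=1$ for all $j\neq i$. Then $C$ is a copula provided that, whenever $\bs 0\leq\bs a\leq\bs b\leq\bs 1$,
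$$
V_C(\bs a,\bs b):=\sum_{J\subseteq\{1,\dots,d\}}(-1)^{\#J}C(\bs u^J)\geq0,
$$
where $u^J_i=a_i$ for $i\in J$ and $u^J_i=b_i$ for $i\notin J$.
\end{lemma}

\chapter{Archimedean copulas}\label{ch:arch}

We first relate $d$-monotone functions to differences and to the Williamson transform, and then relate this transform to $\ell_1$-norm symmetric distributions. Lemmas \ref{lem:diff}, \ref{lem:W} and \ref{lem:RS} are known. They are the easy parts of Propositions 2.2, 3.1 and 3.2 in \cite{MN}, and we prove them here for completeness. The key step is Proposition \ref{prop:key}.

\section{Generators and examples}\label{sec:def}

\begin{definition}[Archimedean generator and copula]
An \emph{Archimedean generator} is a continuous function $\psi:\R_+\to\R_+$ with $\psi(0)=1$ and $\psi(\infty):=\lim_{x\to\infty}\psi(x)=0$ that is strictly decreasing on $\{\psi>0\}$. For such a function, put $\psi^{-1}(u):=\min\{x\in[0,\infty]\mid\psi(x)=u\}$ and
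\begin{equation}\label{eq:C}
C(\bs u):=\psi\bigl(\psi^{-1}(u_1)+\dots+\psi^{-1}(u_d)\bigr),\qquad \bs u\in[0,1]^d .
\end{equation}
If $C$ is a copula, it is called the \emph{Archimedean copula} generated by $\psi$.
\end{definition}

Write $x^*:=\psi^{-1}(0)\in(0,\infty]$. A generator is a decreasing homeomorphism of $[0,x^*]$ onto $[0,1]$, with inverse $\psi^{-1}$, and it vanishes on $[x^*,\infty]$.\footnote{If it became positive again, then by continuity it would take a smaller positive value before a larger one.} Hence $\psi^{-1}(\psi(x))=\min(x,x^*)$, and
\begin{equation}\label{eq:CH}
C(\psi(x_1),\dots,\psi(x_d))=\psi(x_1+\dots+x_d),\qquad \bs x\in\R^d_+ ,
\end{equation}
both sides being zero if some $x_i\geq x^*$.

\begin{example}
The generator $e^{-x}$ has $x^*=\infty$ and gives $C(\bs u)=u_1\cdots u_d$. The generator $(1-x)_+^{d-1}$ has $x^*=1$. We shall see that every generator of a $d$-dimensional copula is a scale mixture of the latter.
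\end{example}

\section{$d$-monotone functions and the Williamson transform}\label{sec:dmon}

\begin{definition}[$d$-monotonicity]
A real function $f$ on $(0,\infty)$ or on $\R_+$ is \emph{$d$-monotone} if the following holds on $(0,\infty)$: the derivatives $f^{(k)}$ exist and satisfy $(-1)^kf^{(k)}\geq0$ for $0\leq k\leq d-2$, and $(-1)^{d-2}f^{(d-2)}$ is non-increasing and convex.
\end{definition}

For $h\geq0$ let $\nabla_hf(x):=f(x)-f(x+h)$, so that
\begin{equation}\label{eq:nabla}
\nabla_{h_1}\cdots\nabla_{h_d}f(x)=\sum_{J\subseteq\{1,\dots,d\}}(-1)^{\#J}f\Bigl(x+\sum_{i\in J}h_i\Bigr).
\end{equation}

\begin{lemma}\label{lem:diff}
If $f$ is $d$-monotone, then $\nabla_{h_1}\cdots\nabla_{h_d}f(x)\geq0$ for all $x>0$ and $h_1,\dots,h_d\geq0$.
\end{lemma}

\begin{proof}
The claim is that $g:=\nabla_{h_2}\cdots\nabla_{h_d}f$ is non-increasing on $(0,\infty)$. For $d=2$ this holds because $f$ is convex. For $d>2$ the function $-f'$ is $(d-1)$-monotone, so $-g'=\nabla_{h_2}\cdots\nabla_{h_d}(-f')\geq0$ by induction.
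\end{proof}

\begin{definition}[Williamson $d$-transform]
Let $R$ be a random variable with values in $(0,\infty)$ and distribution function $F$. The \emph{Williamson $d$-transform} of $F$ is
$$
\Wd F(x):=\E\bigl[(1-x/R)_+^{d-1}\bigr],\qquad x\geq0 .
$$
\end{definition}

\begin{lemma}\label{lem:W}
For every such $F$, the function $\psi=\Wd F$ is a $d$-monotone Archimedean generator.
\end{lemma}

\begin{proof}
Put $g_r(x):=(1-x/r)_+^{d-1}$, so that $\psi(x)=\E[g_R(x)]$ and $\psi(0)=1$. By bounded convergence, $\psi$ is continuous and tends to zero at infinity. If $x<y$, then $g_R(x)\geq g_R(y)$, with strict inequality when $g_R(x)>0$. Thus $\psi(x)>0$ implies $\psi(x)>\psi(y)$, and $\psi$ is a generator.

For $0\leq k\leq d-2$ and $x>0$,
$$
(-1)^kg_r^{(k)}(x)=\frac{(d-1)!}{(d-1-k)!}\,r^{-k}(1-x/r)_+^{d-1-k}.
$$
This is non-negative, non-increasing and convex in $x$. It vanishes unless $r>x$, and so it is at most $(d-1)!\,x^{-k}$ for every $r$. We may therefore differentiate under the expectation, and $(-1)^k\psi^{(k)}=\E[(-1)^kg_R^{(k)}]$ has the same three properties.
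\end{proof}

\section{$\ell_1$-norm symmetry and rounding}\label{sec:l1}

The following distributions were introduced by Fang and Fang \cite{FF}. Let $\mathcal S^d:=\{\bs s\in\R^d_+\mid\norm{\bs s}=1\}$ be the unit simplex.

\begin{definition}
A random vector $\bs X$ is \emph{$\ell_1$-norm symmetric} with \emph{radial part} $R\geq0$ if $\bs X\eqdis R\bs S$, where $\bs S$ is uniform on $\mathcal S^d$ and independent of $R$.
\end{definition}

\begin{lemma}\label{lem:RS}
Suppose that the radial part $R$ is a.s.~positive, with distribution function $F$. Then $R\bs S>\bs 0$ a.s., and
$$
\P[R\bs S>\bs x]=\Wd F(\norm{\bs x}),\qquad\bs x\in\R^d_+ .
$$
In particular, $\P[RS_1>x]=\Wd F(x)$ for $x\geq0$.
\end{lemma}

\begin{proof}
The relative boundary of $\mathcal S^d$ is a null set, so $\bs S>\bs 0$ a.s. The set $\{\bs s\in\mathcal S^d\mid\bs s>\bs x\}$ is empty if $\norm{\bs x}\geq1$. Otherwise it is the image of $\{\bs s\in\mathcal S^d\mid\bs s>\bs 0\}$ under $\bs s\mapsto\bs x+(1-\norm{\bs x})\bs s$. As $\mathcal S^d$ has dimension $d-1$, we get $\P[\bs S>\bs x]=(1-\norm{\bs x})_+^{d-1}$. Now apply this to $\bs x/r$ and integrate with respect to $dF(r)$.
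\end{proof}

We come to the converse. No continuity or differentiability is assumed of the function $f$.

\begin{proposition}\label{prop:key}
Let $\bs X$ take values in $(0,\infty)^d$, and suppose that $\P[\bs X>\bs x]=f(\norm{\bs x})$ for all $\bs x\in\R^d_+$. Then, with $R:=\norm{\bs X}$,
$$
f(x)=\E\bigl[(1-x/R)_+^{d-1}\bigr],\qquad x\geq0 .
$$
\end{proposition}

\begin{proof}
Both sides equal one at $x=0$. Fix $x>0$ and $n\in\N$, and put
$$
h:=x/n,\qquad N_i:=\lceil X_i/h\rceil\in\N,\qquad M:=N_1+\dots+N_d\geq d .
$$
Summing the inequalities $h(N_i-1)<X_i\leq hN_i$ gives
\begin{equation}\label{eq:round}
h(M-d)<R\leq hM .
\end{equation}
For $\bs k\in\N^d$, inclusion--exclusion and (\ref{eq:nabla}) give
\begin{equation}\label{eq:cell}
\P[\bs N=\bs k]=\P[h(\bs k-\bs 1)<\bs X\leq h\bs k]=\nabla_h^d f\bigl(h(\norm{\bs k}-d)\bigr).
\end{equation}
This depends on $\bs k$ only through $\norm{\bs k}$. Given $M=m$, the vector $\bs N$ is therefore uniform on $K_m:=\{\bs k\in\N^d\mid\norm{\bs k}=m\}$.

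The set $K_m$ has $\binom{m-1}{d-1}$ elements if $m\geq d$, and none otherwise. So for every integer $m$,
$$
\#K_m=\frac1{(d-1)!}\prod_{j=1}^{d-1}(m-j)_+ .
$$
Subtracting $n$ from the first coordinate maps $\{\bs k\in K_m\mid k_1>n\}$ bijectively onto $K_{m-n}$. Since $f(x)=\P[X_1>x]=\P[N_1>n]$, conditioning on $M$ yields
$$
f(x)=\E\left[\frac{\#K_{M-n}}{\#K_M}\right]
=\E\left[\prod_{j=1}^{d-1}\left(1-\frac{x}{h(M-j)}\right)_+\right].
$$
Now let $n\to\infty$. By (\ref{eq:round}) we have $|h(M-j)-R|\leq dh\to0$, so the product tends to $(1-x/R)_+^{d-1}$. It lies in $[0,1]$, and bounded convergence completes the proof.
\end{proof}

\section{The characterization and its proof}\label{sec:main}

We can now prove Theorem 2.12 of \cite{Larsson}.

\begin{theorem}[Main result]\label{thm:main}
Let $d\geq2$, let $\psi$ be a real function on $\R_+$, and put $\bar H(\bs x):=\psi(x_1+\dots+x_d)$ for $\bs x\in\R^d_+$. Then the following four conditions are equivalent.
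\begin{itemize}
\item[(i)] $\psi$ is an Archimedean generator, and the function $C$ in (\ref{eq:C}) is a $d$-dimensional copula.
\item[(ii)] $\psi$ is an Archimedean generator and is $d$-monotone.
\item[(iii)] $\bar H$ is a survival function on the interior of $\R^d_+$.
\item[(iv)] There is an $\ell_1$-norm symmetric vector $\bs X\eqdis R\bs S$ with $R>0$ a.s.~that has survival function $\bar H$, and $\psi(x)=\P[RS_1>x]=\P[X_1>x]$ for $x\geq0$.
\end{itemize}
When they hold, $C$ is the survival copula of $\bar H$, and the distribution function $F$ of $R$ satisfies $\psi=\Wd F$.
\end{theorem}

\begin{proof}
$(i)\Longrightarrow(iii)$: Let $\bs U$ have distribution function $C$, and put $X_i:=\psi^{-1}(U_i)$. Almost surely $0<U_i<1$. In that case $0<X_i<x^*$, and $X_i>x_i$ is equivalent to $U_i<\psi(x_i)$ for every $x_i\geq0$. The $U_i$ have no atoms, so (\ref{eq:CH}) gives $\P[\bs X>\bs x]=C(\psi(x_1),\dots,\psi(x_d))=\bar H(\bs x)$.

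$(iii)\Longrightarrow(iv)$: Let $\bs X$ have survival function $\bar H$, and let $F$ be the distribution function of $R:=\norm{\bs X}>0$. Then $\psi=\Wd F$ by Proposition \ref{prop:key}. Take $\bs S$ uniform on $\mathcal S^d$ and independent of $R$. By Lemma \ref{lem:RS}, the survival function of $R\bs S$ is $\bar H$ and that of $RS_1$ is $\psi$. In particular, $\bs X\eqdis R\bs S$.

$(iv)\Longrightarrow(ii)$: We have $\psi=\Wd F$ by Lemma \ref{lem:RS}, so Lemma \ref{lem:W} applies.

$(ii)\Longrightarrow(i)$: The function $C$ is continuous, since $\psi^{-1}:[0,1]\to[0,\infty]$ and $\psi:[0,\infty]\to[0,1]$ are. It satisfies the boundary conditions of Lemma \ref{lem:rect}, since $\psi^{-1}(0)=x^*$ and $\psi^{-1}(1)=0$. For $\bs 0<\bs a\leq\bs b<\bs 1$, put $x:=\sum_i\psi^{-1}(b_i)>0$ and $h_i:=\psi^{-1}(a_i)-\psi^{-1}(b_i)\geq0$. By (\ref{eq:nabla}) and Lemma \ref{lem:diff},
$$
V_C(\bs a,\bs b)=\nabla_{h_1}\cdots\nabla_{h_d}\psi(x)\geq0 .
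$$
Continuity extends this to $\bs 0\leq\bs a\leq\bs b\leq\bs 1$, so $C$ is a copula by Lemma \ref{lem:rect}.

Finally, the marginal survival functions of $\bar H$ all equal the continuous function $\psi$, so (\ref{eq:CH}) says that $C$ is its survival copula. The identity $\psi=\Wd F$ was obtained in the step $(iv)\Longrightarrow(ii)$.
\end{proof}

\begin{corollary}
If the distribution function of $\bs U$ is a $d$-dimensional Archimedean copula with generator $\psi$, then $(\psi^{-1}(U_1),\dots,\psi^{-1}(U_d))$ is $\ell_1$-norm symmetric with radial part $\psi^{-1}(U_1)+\dots+\psi^{-1}(U_d)$.
\end{corollary}

\begin{proof}
This is what the first two steps of the preceding proof show.
\end{proof}

The order of the implications explains why so little analysis is needed. In \cite{MN} and \cite{Larsson}, the route from $(iii)$ to $(iv)$ passes through $(ii)$. One must then produce derivatives from inequalities between differences, and afterwards a measure from the derivatives. Proposition \ref{prop:key} leads from $(iii)$ to $(iv)$ directly, so both passages are needed only in their easy direction. Lemma \ref{lem:W} goes from a measure to derivatives, and Lemma \ref{lem:diff} goes from derivatives to differences. No compactness argument is needed either, because all the rounded vectors are functions of the same $\bs X$ and converge to it pointwise after rescaling.

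\section{A by-product: Williamson's theorem for generators}\label{sec:supp}

Since Williamson's theorem has not been used, we may deduce it, in the form given in Corollary 3.1 of \cite{MN}. The rounding also shows that the radial distribution is unique, and it gives an inversion formula without derivatives.

\begin{proposition}
The map $\Wd$ is a bijection from the distribution functions $F$ with $F(0)=0$ onto the $d$-monotone Archimedean generators. If $\psi=\Wd F$, then for every $x>0$,
$$
F(x)=\lim_{n\to\infty}\sum_{j=0}^{n-1}\binom{j+d-1}{d-1}\,\nabla_{x/n}^d\psi(jx/n).
$$
\end{proposition}

\begin{proof}
By Lemma \ref{lem:W} and Theorem \ref{thm:main}, the range of $\Wd$ is as stated. It remains to prove the formula, which implies injectivity. By Lemma \ref{lem:RS}, the proof of Proposition \ref{prop:key} applies to $\bs X=R\bs S$ and $f=\psi$, where $R$ has distribution function $F$. In the notation of that proof, (\ref{eq:cell}) shows that the $j$th term of the sum is $\P[M=j+d]$. The sum is thus $\P[M-d<n]$, and (\ref{eq:round}) gives
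$$
F(x)\leq\P[M-d<n]\leq F(x+dx/n).
$$
The formula follows because $F$ is right-continuous.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Billingsley}
P.~Billingsley. \emph{Probability and Measure}. Third edition, Wiley, New York, 1995.

\bibitem{BW}
R.~P.~Boas and D.~V.~Widder. Functions with positive differences. \emph{Duke Math. J.}, 7:496--503, 1940.

\bibitem{CS}
L.~Caramellino and F.~Spizzichino. Dependence and aging properties of lifetimes with Schur-constant survival functions. \emph{Probab. Engrg. Inform. Sci.}, 8:103--111, 1994.

\bibitem{CCLL}
A.~Casta\~ner, M.~M.~Claramunt, C.~Lef\`evre and S.~Loisel. Discrete Schur-constant models. \emph{J. Multivariate Anal.}, 140:343--362, 2015.

\bibitem{CYQ}
Y.~Chi, J.~Yang and Y.~Qi. Decomposition of a Schur-constant model and its applications. \emph{Insurance Math. Econom.}, 44:398--408, 2009.

\bibitem{DF}
P.~Diaconis and D.~Freedman. A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 23:397--423, 1987.

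\bibitem{FF}
K.-T.~Fang and B.-Q.~Fang. Some families of multivariate symmetric distributions related to exponential distribution. \emph{J. Multivariate Anal.}, 24:109--122, 1988.

\bibitem{Larsson}
M.~Larsson. \emph{Tail Properties of Multivariate Archimedean Copulas}. MAS thesis, ETH Zurich and University of Zurich, 2008. arXiv:1008.1754.

\bibitem{Malov}
S.~V.~Malov. On finite-dimensional Archimedean copulas. In \emph{Asymptotic Methods in Probability and Statistics with Applications}, pages 19--35. Birkh\"auser, Boston, 2001.

\bibitem{MN}
A.~J.~McNeil and J.~Ne\v{s}lehov\'a. Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. \emph{Ann. Statist.}, 37:3059--3097, 2009.

\bibitem{Rakestraw}
R.~M.~Rakestraw. The convex cone of $n$-monotone functions. \emph{Pacific J. Math.}, 43:735--752, 1972.

\bibitem{Ressel}
P.~Ressel. A multivariate version of Williamson's theorem, $\ell^1$-symmetric survival functions, and generalized Archimedean copulas. \emph{Depend. Model.}, 6:356--368, 2018.

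\bibitem{Williamson}
R.~E.~Williamson. Multiply monotone functions and their Laplace transforms. \emph{Duke Math. J.}, 23:189--207, 1956.

\end{thebibliography}

\end{document}
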